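# A Cube-Root Law in Representation Learning: Minimax Sufficiency for Classification from Pairs to Many Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** When views and labels are conditionally independent given a latent core set, the spectral decomposition of the pointwise mutual information of two views is linearly sufficient for every downstream task. Dai, Li and Schuurmans (2026) organize self-supervised learning around this fact and conclude that a third view is not needed. We determine how much of this survives when sufficiency is approximate.

On finite spaces, suppose that some $d$-dimensional representation with a linear head has excess square loss at most $\varepsilon$ on every classification task. We prove that the best worst-case guarantee attainable from the exact law of $k\ge2$ views is
$$\Theta\big(\varepsilon+(\varepsilon/k^4)^{1/3}\big),$$
with absolute constants. Thus pairs lose a cube root, no fixed number of views improves the exponent, and $\Theta(\varepsilon^{-1/2})$ views are necessary and sufficient for risk $O(\varepsilon)$. The upper bound uses $d$ features. The lower bound holds for $d=1$, against learners with any prescribed number of features. The leading eigenspace can fail completely under this criterion. Given $\varepsilon$ and the pair law, a trimmed spectral algorithm attains the optimal order $\varepsilon^{1/3}$ with at most $4d+3$ features.

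**Contents.** 1 Introduction · 2 Approximate Sufficiency of Spectral Representation · 3 Hidden Representation · 4 Trimmed Spectral Representation · 5 Discussion · 6 Multi-View Sufficiency in History · 7 Conclusion · A Proofs

## 1 Introduction

Self-supervised learning (SSL) trains an encoder on several views of each unlabeled example, and the encoder is then reused for tasks that were unknown during training. Most objectives use two views, and some use more (Caron et al., 2020; Shidani et al., 2024). For two views there is a well-developed spectral theory (HaoChen et al., 2021; Tosh et al., 2021a; Johnson et al., 2023; Zhai et al., 2024, 2025).

Dai et al. (2026) give this theory a general form. They posit a *core set* $z$ through which a view $x$ is related to other views and to all labels. The pointwise mutual information (PMI) kernel $\mathbb P(x,x')/(\mathbb P(x)\mathbb P(x'))$ then spans every regression function and every class posterior (their Section 2). Pairs do not identify the core set, but they identify this span. The authors use this to explain why SSL can do without the third view needed in latent-variable estimation (their Section 7.3).

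That argument concerns exact sufficiency, which requires as many dimensions as the rank of the PMI. A smaller representation must leave something out, and two questions arise:

- *If a small representation is nearly sufficient for all classification tasks, can one of similar quality be learned from pairs?*
- *If not, how much is lost, and how many views remove the loss?*

For tasks normalized by their second moment the answer is classical, since the leading eigenspace is optimal. Classification labels are bounded, and we show that this changes the answer.

**Contribution.** We answer both questions up to absolute constants, for finite spaces, linear heads, square loss and known population laws.

- We show that the minimax risk from $k$ views is $\Theta(\varepsilon+(\varepsilon/k^4)^{1/3})$, where $\varepsilon$ bounds the risk of the best $d$-dimensional representation (Section 2).
- We construct core sets with identical $k$-view laws, each nearly summarized by one feature, such that no representation of a prescribed dimension serves them all. A separation persists for misclassification error and nonlinear heads of bounded VC dimension (Section 3).
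- We prove the matching upper bound with no increase in dimension. The main tool is a polynomial approximation on the probability simplex whose degree does not depend on the number of inputs (Section 4.1).
- For pairs, we give an explicit algorithm with the optimal rate. It alternates spectral learning with down-weighting the inputs whose embeddings are large (Section 4.2).

*Table 1. Attainable worst-case risk when the best $d$-dimensional representation has risk at most $\varepsilon$ on the stated tasks.*

| Tasks | Views | Risk | Source |
|---|---|---|---|
| All tasks, $\varepsilon=0$ | 2 | $0$ | Dai et al. (2026) |
| Labels with $\mathbb E y^2\le1$ | 2 | $\varepsilon$ | Eckart–Young theorem |
| Classification | 2 | $\Theta(\varepsilon^{1/3})$ | Theorems 1 and 4 |
| Classification | $k$ | $\Theta(\varepsilon+(\varepsilon/k^4)^{1/3})$ | Theorem 1 |

## 2 Approximate Sufficiency of Spectral Representation

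### 2.1 Core Sets, Views and Tasks

Let $\mathcal X$ be a finite set of arbitrary size. A *core set* is a random variable $z$ with finitely many states, together with an emission distribution $p_z=\mathbb P(\cdot\mid z)$ on $\mathcal X$ for each state. We discard states and inputs of probability zero. Views are drawn independently from $p_z$, so the *$k$-view law* is
$$\mathbb P_k=\mathbb E\big[p_z^{\otimes k}\big].$$
Two core sets have the same $k$-view law exactly when they give the same value to $\mathbb E\,Q(p_z)$ for every polynomial $Q$ of degree at most $k$.

Write $\langle p,f\rangle=\sum_xp(x)f(x)$, and define
$$(Tf)(z)=\langle p_z,f\rangle,\qquad (T^*g)(x)=\mathbb E[g(z)\mid x].$$
Norms and orthogonality refer to the laws of $x$ and $z$. Both operators are contractions in $L_1$, $L_2$ and $L_\infty$. The operator with the PMI as its kernel is $K=T^*T$.

A binary task is a label $y\in\{\pm1\}$ that is independent of the views given $z$. It is described by $g(z)=\mathbb E[y\mid z]\in[-1,1]$, and $\mathbb E[y\mid x]=T^*g(x)$. A representation $\varphi:\mathcal X\to\mathbb R^d$ provides the linear heads $V=\operatorname{span}(1,\varphi_1,\dots,\varphi_d)$, including an intercept. Let $\Pi_V$ be the orthogonal projection onto $V$. The worst excess square loss of the representation is
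$$R(V)=\sup_{|g|\le1}\|(I-\Pi_V)T^*g\|_2^2=\sup_{f\perp V,\ \|f\|_2\le1}\|Tf\|_1^2. \tag{1}$$
The second expression follows by maximizing $\mathbb E[g\,Tf]$ over $f$ and $g$ in either order. We write $\mathrm{OPT}_d$ for the minimum of $R(V)$ over $d$-dimensional representations.

**Remark (More Classes):** The same quantity controls any number of classes. Let $g_c(z)$ be the class probabilities and let $\sigma_c$ be independent random signs. Since $|\sum_c\sigma_cg_c|\le1$, the excess square loss for one-hot labels satisfies
$$\sum_c\|(I-\Pi_V)T^*g_c\|_2^2=\mathbb E_\sigma\Big\|(I-\Pi_V)T^*\sum_c\sigma_cg_c\Big\|_2^2\le R(V).$$

### 2.2 Sufficiency for Regression vs. Classification

If the constraint in (1) is relaxed to $\|g\|_2\le1$, then $\|Tf\|_1^2$ becomes $\|Tf\|_2^2=\mathbb E[f(x)f(x')]$. This quantity depends only on pairs, and the top $d$ centered eigenfunctions of $K$ are optimal. For bounded labels, those eigenfunctions can be useless.

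**Example.** Let the states and the inputs both consist of $+$, $-$ and $D$ rare symbols. The rare states have total probability $\gamma$, and each emits itself. The other two are equally likely. Each emits its own sign with probability $1-\gamma/2$, and the opposite sign otherwise.

The constant and the top $D$ centered eigenfunctions all have eigenvalue one, and span the functions with $f(+)=f(-)$. They have excess loss $(1-\gamma)^3$ on the sign task, where $g=0$ on the rare states. The single feature that records the sign fits every task exactly at $\pm$, and has $R\le4\gamma$.

The eigenvalues ignore how rare a state is, whereas a bounded label can put little energy on a rare state. The following form of the little Grothendieck theorem shows that a change of weights corrects this.

**Proposition 1 (Reweighting).** *For each core set and each $V$, there is $w(z)>0$ with $\mathbb Ew=1$ such that*
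$$\mathbb E\big[(Tf)^2/w\big]\le2R(V)\|f\|_2^2\qquad\text{for all }f\perp V. \tag{2}$$

Conversely, $\|Tf\|_1^2\le\mathbb E[(Tf)^2/w]$ by Cauchy–Schwarz. Hence, for a suitable $w$, the leading centered eigenspace of the form $\mathbb E[f(x)f(x')/w(z)]$ has risk at most $2\,\mathrm{OPT}_d$. A nearly optimal representation is therefore still spectral, but its weights depend on the unobserved $z$.

### 2.3 The Minimax Risk

A *$k$-view learner* receives $\mathcal X$ and $\mathbb P_k$, and returns a possibly random $D$-dimensional representation $\widehat V$. It can simulate any method trained on independent groups of at most $k$ views, whatever the objective, batch size or sample size. Define
$$\mathfrak M_k(\varepsilon;d,D)=\inf_{\text{learners}}\ \sup_{\mathrm{OPT}_d\le\varepsilon}\ \mathbb E\,R(\widehat V),$$
where the supremum ranges over all finite input spaces and core sets.

**Theorem 1 (Cube-root law).** *There are absolute constants $c,C>0$ such that, for all $k\ge2$, $D\ge d\ge1$ and $\varepsilon\in[0,1]$,*
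$$c\Big(\varepsilon+\big(\varepsilon/k^4\big)^{1/3}\Big)\le\mathfrak M_k(\varepsilon;d,D)\le C\Big(\varepsilon+\big(\varepsilon/k^4\big)^{1/3}\Big).$$
*The upper bound is attained by a learner that uses $d$ features and does not know $\varepsilon$.*

At $\varepsilon=0$ we recover exact sufficiency from pairs. For $\varepsilon>0$, the ratio of the minimax risk to $\varepsilon$ has order $1+(k^2\varepsilon)^{-2/3}$. It stays bounded exactly when $k=\Omega(\varepsilon^{-1/2})$.

## 3 Hidden Representation

The lower bound hides one useful feature among many useless ones.

**Theorem 2 (One hidden feature).** *Let $k\ge2$, $D\ge1$ and $0<\tau\le10^{-5}k^{-2}$. There is a finite family of core sets, with a common input space and a common $k$-view law, with the following properties.*

1. *Each member has a one-dimensional representation with $R\le2\cdot10^9k^4\tau^3$. On every binary task, some linear classifier on this representation has excess misclassification error at most $5\cdot10^4k^2\tau^2$.*
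2. *For every $k$-view learner with $D$ features, there are a member and a binary task on which the expected excess square loss of the best linear head is at least $2\tau/5$.*
3. *Suppose that a $k$-view learner instead returns a family of classifiers of VC dimension at most $D$. There are a member and a binary task on which the best classifier in that family has expected excess misclassification error at least $\tau/5$.*

We describe the idea here and give the proof in Appendix A.2. The inputs are a large set $S$ and an uninformative symbol $*$. The hidden feature $\chi$ splits $S$ into two halves.

- **Signal states.** Two states carry almost all the probability. Each emits a point from its own half with probability $\tau$, and emits $*$ otherwise. Missing $\chi$ therefore costs order $\tau$. However, $\chi$ affects the pair law only when both views fall in $S$, which has probability $\tau^2$.
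- **Background states.** For pairs, states of total probability of order $\tau^2$ that emit $S$ often can erase this evidence. They produce a fraction of order $\tau$ of the views in $S$. Ignoring them changes posteriors by order $\tau$ on a set of probability $\tau$, which costs only order $\tau^3$.

For $k$ views, the background must cancel all moments up to order $k$. We achieve this while raising its share of $S$ only to $O(k^2\tau)$. One measure dominates the backgrounds for all choices of $\chi$, so the share does not grow with $|S|$. This is why extra features do not help the learner.

## 4 Trimmed Spectral Representation

### 4.1 Trimming with $k$ Views

A representation that is good for one core set need not be good for another with the same $k$-view law. We show that it can be repaired by making it constant on a small set of inputs.

**Theorem 3 (Trimming).** *Let $k\ge2$, $N=\lfloor k/2\rfloor$, $0<\varepsilon\le1$ and $a=(\varepsilon/N^4)^{1/6}$. Suppose that a core set has a $d$-dimensional representation $V$ with $R(V)\le\varepsilon$. There is a nonempty $G\subseteq\mathcal X$ with $\mathbb P(G^c)\le a^2$ such that*
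$$V_G=\operatorname{span}(1)+\{\mathbf 1_Gh:\ h\in V,\ \mathbb E[\mathbf 1_Gh]=0\}$$
*uses at most $d$ features and satisfies*
$$R'(V_G)\le\big(39\sqrt\varepsilon+11a\big)^2$$
*for the risk $R'$ of every core set with the same $k$-view law.*

The weight in (2) is an arbitrary function of $z$, so that inequality cannot be transferred between core sets. Only polynomials in $p_z$ of degree at most $k$ transfer. The next lemma supplies enough polynomial weights. Let
$$\mathbb D=\{\xi\in\mathbb C:\ |\xi|^2\le\operatorname{Re}\xi\}$$
be the closed disc with diameter $[0,1]$.

**Lemma 1 (Polynomial weights).** *For every integer $N\ge1$ and every $\xi:\mathcal X\to\mathbb D$, there is a real polynomial $\rho$ of degree at most $2N-2$ such that*
$$\tfrac14\le\rho(p)\,\big|1+N^2\langle p,\xi\rangle\big|\le4$$
*for every probability vector $p$ on $\mathcal X$.*

We encode a test function $f$, whatever its range, on the boundary circle of $\mathbb D$. We then add a real function that marks the inputs most affected by states of large weight $w$. This real function solves a concave program that does not involve $f$, and it determines $G$. The proofs are in Appendices A.3 and A.4.

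### 4.2 Trimmed Spectral Representation Learning from Pairs

For $k=2$, the inputs to be trimmed can be found from the PMI alone. For weights $m:\mathcal X\to[0,1]$, let $K_m=\sqrt m\,K\sqrt m$. Its leading eigenfunctions with positive eigenvalues have the form $u_i=\sqrt m\,\varphi_i$, where $\varphi$ solves the weighted spectral problem
$$\max_\varphi\ \mathbb E\big[m(x)m(x')\,\varphi(x)^\top\varphi(x')\big]\quad\text{subject to}\quad\mathbb E\big[m\,\varphi\varphi^\top\big]=I.$$
We set $\varphi=0$ where $m=0$. Given $d$ and $\varepsilon$, put $r=4(d+1)$ and $\theta=6\varepsilon^{1/3}$, and proceed as follows.

1. Start with $m\equiv1$.
2. While $K_m$ has at least $r$ eigenvalues above $\theta$, compute its top $r$ orthonormal eigenfunctions. Set $\ell=\sum_{i\le r}\varphi_i^2$ and update $m\leftarrow m\,(1-\ell/\max_x\ell(x))$.
3. Return the features $\sqrt m\,u_i$ for all eigenvalues of $K_m$ above $\theta$.

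**Theorem 4 (Learning from pairs).** *If $0<\varepsilon\le1$ and $\mathrm{OPT}_d\le\varepsilon$, this algorithm stops after at most $|\mathcal X|$ updates. It returns at most $4d+3$ features, with $R\le15\,\varepsilon^{1/3}$.*

By Theorem 1, no learner that uses pairs and a prescribed number of features improves the order of this guarantee.

## 5 Discussion

**Views and batch size.** Larger batches and unbiased objectives give better estimates of functionals of $\mathbb P_k$. The core sets in Theorem 2 share $\mathbb P_k$ exactly, so neither helps. Part 3 also covers energy-based, nonlinear and latent-variable representations whenever the downstream classifiers have a prescribed VC dimension. Methods that observe $z$ itself, for example by reconstructing the clean input, fall outside the lower bound.

**Scope.** The lower bounds are worst-case statements and hold at every sample size. The upper bounds assume the exact law. The polynomials in Lemma 1 may have large coefficients, and we claim neither a sample-complexity bound nor an efficient algorithm for general $k$. For misclassification error we prove a separation but do not determine the minimax rate.

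## 6 Multi-View Sufficiency in History

- **Sufficiency and optimality of eigenfunctions.** Tosh et al. (2021a,b) prove linear sufficiency under view redundancy and in topic models. The closest optimality results are those of Johnson et al. (2023) and Zhai et al. (2024, 2025). They show that the leading eigenspace is minimax for task classes defined by quadratic conditions. Luthra et al. (2026) describe how much of a fixed binary task this eigenspace retains. Our task class consists of all bounded labels on the core set, and it is not determined by the pair law. We know of no earlier minimax rate for this class.
- **Mixtures from grouped samples.** Identifying a general mixture with $m$ components takes $2m-1$ views (Rabani et al., 2014; Vandermeulen and Scott, 2019). A mixture of coins is determined by $k$ tosses up to Wasserstein error of order $1/k$ (Tian et al., 2017). We do not estimate the mixture, and our bounds involve neither the number of states nor the number of inputs. The lower bound belongs to the moment-matching tradition (Lepski et al., 1999; Wu and Yang, 2019), where the scale $k^{-2}$ near an endpoint is familiar.
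- **Factorization and filtering.** Proposition 1 is due to Grothendieck and Pietsch; see Pisier (2012). Le et al. (2017) use such a factorization to discard a small part of a random graph. The update in Section 4.2, and the accounting of removed mass in its proof, follow the filtering method of robust statistics (Diakonikolas et al., 2016). Bhaskara and Kumar (2018) study the related problem of low-rank approximation with outliers.
- **Polynomials from quantum algorithms.** Lemma 1 was suggested by the quantum mean estimator of Kothari and O'Donnell (2023). Encoding a real variable by a phase, as in (8), comes from their work. Query algorithms yield low-degree polynomials (Beals et al., 2001), and Drucker and de Wolf (2011) used this to prove Jackson's theorem. Our proof of the lemma uses only classical complex analysis.

## 7 Conclusion

Pairs determine the exactly sufficient representation, but they do not determine which small representation is nearly sufficient for classification. In the finite core-set model with square loss, an achievable error $\varepsilon$ becomes $\varepsilon^{1/3}$ for pairs and $\varepsilon+(\varepsilon/k^4)^{1/3}$ for $k$ views, up to constants. Trimming attains these rates, and no prescribed increase in dimension improves them. Task classes defined by a moment of order strictly between $2$ and $\infty$ remain open.

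## Appendix A: Proofs

### A.1 Reweighting (Proposition 1)

We include the standard argument. Assume $V^\perp\ne\{0\}$, since otherwise there is nothing to prove. Let $\Sigma$ be a positive semidefinite operator on $V^\perp$ with trace one. Let $F$ be a centered Gaussian vector with covariance $\Sigma$, and put $s(z)=(\mathbb E_F[(TF)(z)^2])^{1/2}$. By (1),
$$\sqrt{2/\pi}\ \mathbb Es=\mathbb E_F\|TF\|_1\le\sqrt{R(V)}.$$
Take $w=\frac15+\frac45\,s/\mathbb Es$, or $w=1$ if $s\equiv0$. Then
$$\mathbb E[s^2/w]\le\tfrac54(\mathbb Es)^2\le\tfrac{5\pi}8R(V)\le2R(V).$$
The function $\mathbb E[s^2/w]$ is linear in $\Sigma$. It is convex and continuous in $w$ on the compact convex set $\{w\ge1/5,\ \mathbb Ew=1\}$. By the minimax theorem, one $w$ satisfies the bound for all $\Sigma$. Taking $\Sigma$ of rank one gives (2). ∎

### A.2 The Hidden Feature (Theorem 2)

**Lemma 2.** *For $1\le m\le k$, there is a finitely supported signed measure $\sigma_m$ on $[0,1]$ such that $\int P\,d\sigma_m$ is the coefficient of $u^m$ in $P(u)$ whenever $\deg P\le k$, and*
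$$\int d|\sigma_m|\le160k^{2m},\qquad\int u\,d|\sigma_m|\le80k^{2m-2}.$$

*Proof.* The polynomial $\widetilde P(y)=(P(y/k^2)-P(0))/y$ has degree at most $k-1$, and $[u^m]P=k^{2m}[y^{m-1}]\widetilde P$. We interpolate it at the nodes $y_j=1+j^2\in[1,k^2]$, for $0\le j<k$. With products over $1\le i<k$, the Lagrange polynomials are
$$\ell_0(y)=\prod_i\Big(1-\frac{y-1}{i^2}\Big),\qquad\ell_j(y)=\gamma_j\,\frac{y-1}{j^2}\prod_{i\ne j}\Big(1-\frac{y-1}{i^2}\Big)\quad(j\ge1),$$
where
$$|\gamma_j|=\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,((k-1)!)^2}{(k-1-j)!\,(k-1+j)!}\le2.$$
The sum of the absolute values of the coefficients is a submultiplicative norm on polynomials. Moreover,
$$\prod_{i\ge1}(1+2/i^2)=\frac{\sinh(\pi\sqrt2)}{\pi\sqrt2}<10.$$
The norms of the $\ell_j$ therefore sum to at most $10(1+4\sum_{j\ge1}j^{-2})<80$. The measure
$$\sigma_m=k^{2m}\sum_j\frac{[y^{m-1}]\ell_j}{y_j}\,\big(\delta_{y_j/k^2}-\delta_0\big)$$
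has the required properties. ∎

*Proof of Theorem 2.*

**Preparation.** Choose a power of two $n$ with
$$n-1\ge2(D+1),\qquad(n+1)^{D+1}e^{-n/8}\le1/10.$$
Let $S=\{1,\dots,n\}$ and $\mathcal X=S\cup\{*\}$. We identify an emission distribution with its restriction $q\in\mathbb R_+^S$, whose total mass is $|q|\le1$. Let $\mathbf e_c$ denote the coordinate vectors.

Write a polynomial of degree at most $k$ as $Q(q)=\sum_{m=0}^kQ_m(q,\dots,q)$, with each $Q_m$ symmetric and multilinear. For $c\in S^m$ and nonempty $I\subseteq[m]$, let $\pi_I=|I|^{-1}\sum_{i\in I}\mathbf e_{c_i}$. Polarization and Lemma 2 give
$$Q_m(\mathbf e_{c_1},\dots,\mathbf e_{c_m})=\frac1{m!}\sum_{I\ne\emptyset}(-1)^{m-|I|}|I|^m\int Q(u\pi_I)\,d\sigma_m(u)=:\int Q\,d\sigma_c.$$
This formula defines a finitely supported signed measure $\sigma_c$ on emission distributions. Since $2^mm^m/m!\le(2e)^m$,
$$\int d|\sigma_c|\le160(2ek^2)^m,\qquad\int|q|\,d|\sigma_c|\le80k^{-2}(2ek^2)^m. \tag{3}$$

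**Construction.** The family is indexed by the vectors $\chi\in\{\pm1\}^S$ with $\sum_c\chi(c)=0$. Set $\chi(*)=0$. The two signal states have mass $1/2$ each, and emissions $q_\pm=\tau(1\pm\chi)/n$.

Let $J_\chi(c)$ be the indicator that $\chi(c_1)=\dots=\chi(c_m)$, and let $\mathbb E_c$ denote the uniform average over $S^m$. By multilinearity,
$$\frac{Q(q_+)+Q(q_-)}2=Q(0)+\tau\,\mathbb E_cQ_1(\mathbf e_c)+\frac12\sum_{m=2}^k(2\tau)^m\,\mathbb E_c\Big[J_\chi(c)\int Q\,d\sigma_c\Big]. \tag{4}$$
Define the nonnegative, finitely supported measures
$$B_\chi=\frac12\sum_{m=2}^k(2\tau)^m\,\mathbb E_c\big[\,|\sigma_c|-J_\chi(c)\sigma_c\big],\qquad B=\frac12\sum_{m=2}^k(2\tau)^m\,\mathbb E_c|\sigma_c|.$$
Add one background state for each atom of $B_\chi$, with that atom's mass and emission distribution. Then normalize the total mass to one.

**The laws agree.** Adding $\int Q\,dB_\chi$ to (4) gives
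$$Q(0)+\tau\,\mathbb E_cQ_1(\mathbf e_c)+\int Q\,dB,$$
which does not depend on $\chi$. The case $Q=1$ shows that the normalization does not depend on $\chi$ either. All members therefore share the same $k$-view law.

**The background is small.** For $m\ge2$, the measure $\sigma_c$ annihilates affine functions. Hence $B_\chi$ and $B$ have the same mass $\delta$ and the same first moment. The measure $B$ is invariant under permutations of $S$, so this first moment is uniform on $S$. Call its total mass $\mu$.

Put $\eta=10^4k^2\tau\le1/10$ and $\vartheta=4ek^2\tau\le1/2$. By (3) and $\sum_{m\ge2}\vartheta^m\le2\vartheta^2$,
$$\delta\le160\vartheta^2\le\eta/2,\qquad\mu\le80\vartheta^2/k^2\le\eta\tau.$$
The law of $x$ is uniform within $S$, and $\mathbb P(S)=(\tau+\mu)/(1+\delta)\le1.1\tau$. The posterior probability of the background is $\mu/(\tau+\mu)\le\eta$ on $S$. At $*$ it is at most $\delta/(1-\tau)\le\eta$.

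**Part 1.** Let $|g|\le1$ take the values $g_0\pm g_1$ on the signal states, and let $h=T^*g$. Given $x$ and the event that $z$ is a signal state, the mean of $g$ is $g_0+g_1\chi(x)$. Thus $|h-g_0-g_1\chi|\le2\eta$ everywhere.

The head $\widehat h=h(*)+g_1\chi$ is exact at $*$ and within $4\eta$ of $h$ on $S$. Consequently,
$$\|h-\widehat h\|_2^2\le17.6\,\eta^2\tau\le2\cdot10^9k^4\tau^3,\qquad\|h-\widehat h\|_1\le4.4\,\eta\tau\le5\cdot10^4k^2\tau^2.$$
The excess misclassification error of a classifier $\widehat y$ is $\mathbb E[\,|h|\,\mathbf 1\{\widehat y\ne\operatorname{sign}h\}]$. For $\widehat y=\operatorname{sign}\widehat h$, this is at most $\|h-\widehat h\|_1$.

**Part 2.** Let the label be $\pm1$ on the two signal states and a fair coin on the background. Its regression function is $h_\chi=\frac\tau{\tau+\mu}\chi$, and
$$\|h_\chi\|_2^2=\frac{\tau^2}{(\tau+\mu)(1+\delta)}\ge\frac{4\tau}5,\qquad\|h_\chi\|_1=\frac\tau{1+\delta}\ge\frac{\tau}{1.05}.$$
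Choose $\chi$ uniformly among the $n-1$ nonconstant Walsh functions on $S$, which are balanced and mutually orthogonal. The output $\widehat V$ is independent of $\chi$, because the laws agree. By Bessel's inequality, it captures on average at most a fraction $(D+1)/(n-1)\le1/2$ of $\|h_\chi\|_2^2$. The average excess loss is thus at least $2\tau/5$, and some member attains this.

**Part 3.** Use the same task, with $\chi$ uniform among all balanced vectors. By Sauer's lemma, the learner's classifiers realize at most $(n+1)^D$ patterns on $S$. A uniform sign vector agrees with a fixed pattern on more than $3n/4$ points with probability at most $e^{-n/8}$, by Hoeffding's inequality. It is balanced with probability at least $1/(n+1)$.

By the choice of $n$, with probability at least $9/10$ every classifier disagrees with $\chi$ on at least a quarter of $S$. The expected excess error is at least $\frac9{10}\cdot\frac14\|h_\chi\|_1\ge\tau/5$. ∎

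### A.3 Polynomial Weights (Lemma 1)

**An analytic family.** Let $r=(N-1)/(N+1)$, so that $r^N\le e^{-2}$. The map $\kappa\mapsto(1+r\kappa)/(1-r\kappa)$ sends the closed unit disc onto the disc with diameter $[1/N,N]$. We can therefore choose $|\kappa(x)|\le1$ with
$$\frac{1+r\kappa(x)}{1-r\kappa(x)}=\frac{1+(N^2-1)\xi(x)}N.$$
For complex $|u|<1$, define
$$H_p(u)=\Big\langle p,\frac{1+u\kappa}{1-u\kappa}\Big\rangle=1+2\sum_{j\ge1}u^j\langle p,\kappa^j\rangle.$$
This function has positive real part. Its principal power $F_p=H_p^{-1/2}$ is therefore analytic, with $|\arg F_p|\le\pi/4$. In particular,
$$\tfrac12\le(\operatorname{Re}F_p)^2\,|H_p|\le1. \tag{5}$$
Write $F_p(u)=1+\sum_{j\ge1}c_j(p)u^j$. By the binomial series, $c_j$ is a polynomial in $p$ of degree at most $j$.

**A positive truncation.** We use Herglotz's theorem: an analytic function on the unit disc with positive real part and value $1$ at the origin equals $\int\frac{1+u\zeta}{1-u\zeta}\,d\nu(\zeta)$ for a probability measure $\nu$ on the unit circle. Let $\nu_p$ represent $F_p$. Then
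$$c_j(p)=2\int\zeta^j\,d\nu_p,\qquad\operatorname{Re}F_p(r)=\int\frac{1-r^2}{|1-r\zeta|^2}\,d\nu_p.$$
Define
$$U(p)=(1-r^2)\int\Big|\sum_{j=0}^{N-1}(r\zeta)^j\Big|^2d\nu_p=\int|1-(r\zeta)^N|^2\,\frac{1-r^2}{|1-r\zeta|^2}\,d\nu_p.$$
The first expression is a fixed real linear combination of $1$ and $\operatorname{Re}c_j(p)$ for $j<N$. Hence $U$ is a real polynomial of degree at most $N-1$. The second expression gives
$$(1-e^{-2})^2\le U(p)/\operatorname{Re}F_p(r)\le(1+e^{-2})^2.$$

**Conclusion.** Set $\rho=U^2/N$ and $\bar\xi=\langle p,\xi\rangle\in\mathbb D$. Since $NH_p(r)=1+(N^2-1)\bar\xi$, inequality (5) yields
$$\tfrac14\le\tfrac12(1-e^{-2})^4\le\rho(p)\,|1+(N^2-1)\bar\xi|\le(1+e^{-2})^4\le2.$$
Finally, $\operatorname{Re}\bar\xi\ge0$ and $|\bar\xi|\le1$ imply
$$|1+(N^2-1)\bar\xi|\le|1+N^2\bar\xi|\le2\,|1+(N^2-1)\bar\xi|.\qquad∎$$

### A.4 Trimming (Theorem 3)

Put $\omega=\sqrt\varepsilon$, $M=1/a$ and $L=N^2/2$, so that $\omega=N^2a^3$. Let $w$ be given by Proposition 1. Primes refer to an arbitrary second core set with the same $k$-view law. The two core sets have the same law of $x$.

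**Choice of the set.** Let $b$ maximize
$$\mathbb E\big[w\log(1+L\,Tb)\big]-M^2\,\mathbb Eb\qquad\text{over }b\in[0,1]^{\mathcal X}.$$
Put $G=\{b<1\}$ and $\beta(p)=\langle p,b\rangle$. Inside expectations, functions of $p$ are evaluated at $p_z$.

Scaling $b$ down is feasible, so first-order optimality gives
$$M^2\,\mathbb Eb\le\mathbb E\Big[w\,\frac{L\beta}{1+L\beta}\Big]<1.$$
Hence $\mathbb P(G^c)\le\mathbb Eb<a^2\le1$, and $G$ is nonempty. For $x\in G$, increasing $b(x)$ is feasible, so
$$\mathbb E\Big[\frac{w\,p_z(x)}{1+L\beta}\Big]\le\frac{M^2}L\,\mathbb P(x). \tag{6}$$
The functional $h\mapsto\mathbb E[\mathbf 1_Gh]$ is nonzero on $V$. Therefore $\dim V_G\le d+1$.

**Reduction to functions on $G$.** Fix $f_0\perp V_G$ with $\|f_0\|_2\le1$, and let
$$f=\mathbf 1_G\,\big(f_0-\mathbb E[f_0\mid G]\big).$$
Then $\|f\|_2\le1$. For $h\in V$ we have $\mathbb E[fh]=\mathbb E[f_0\mathbf 1_G(h-\mathbb E[h\mid G])]=0$, so $f\perp V$. Since $\mathbb Ef_0=0$,
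$$\|f_0-f\|_1\le2\|\mathbf 1_{G^c}f_0\|_1\le2a. \tag{7}$$
It remains to bound $A=\|T'f\|_1$.

**The weight.** Define
$$\xi=\frac12\Big(b+\frac{f^2+iMf}{M^2+f^2}\Big). \tag{8}$$
The fraction lies on the boundary of $\mathbb D$, and $b\in[0,1]\subset\mathbb D$. By convexity, $\xi$ takes values in $\mathbb D$. Consider the following linear functions of $p$:
$$t=\langle p,f\rangle,\quad v=\langle p,f^2\rangle,\quad s=\Big\langle p,\frac{f^2}{M^2+f^2}\Big\rangle,\quad\bar t=\Big\langle p,\frac{M^2f}{M^2+f^2}\Big\rangle.$$
Set
$$W(p)=|1+N^2\langle p,\xi\rangle|=\big|1+L\beta+Ls+iL\bar t/M\big|.$$
We have $t-\bar t=\langle p,f^3/(M^2+f^2)\rangle$. Cauchy–Schwarz and $M^2+f^2\ge2M|f|$ give, respectively,
$$|t-\bar t|\le\sqrt{vs},\qquad|t-\bar t|\le v/(2M). \tag{9}$$

**Estimate in the first core set.** By definition, $W\ge L|\bar t|/M$ and $W^2\ge4Ls(1+L\beta)$. With (9), these imply
$$\frac{|t|}W\le\frac ML+\sqrt{\frac v{4L(1+L\beta)}}.$$
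Since $f$ is supported on $G$, multiplying (6) by $f(x)^2$ and summing gives $\mathbb E[wv/(1+L\beta)]\le M^2/L$. Minkowski's inequality and $\mathbb Ew=1$ now give
$$\big(\mathbb E[wt^2/W^2]\big)^{1/2}\le\frac ML+\frac M{2L}=\frac{3M}{N^2}.$$
By Cauchy–Schwarz and (2),
$$\mathbb E[t^2/W]\le\big(\mathbb E[t^2/w]\big)^{1/2}\big(\mathbb E[wt^2/W^2]\big)^{1/2}\le\frac{3\sqrt2\,\omega M}{N^2}=3\sqrt2\,a^2.$$

**Transfer.** Let $\rho$ be the polynomial given by Lemma 1 for (8). The polynomial $t^2\rho$ has degree at most $2N\le k$, so it has the same expectation in both core sets. Hence
$$\mathbb E'[t^2/W]\le4\,\mathbb E'[t^2\rho]=4\,\mathbb E[t^2\rho]\le16\,\mathbb E[t^2/W]\le68a^2. \tag{10}$$

**Estimate in the second core set.** The common law of $x$ gives $\mathbb E'\beta\le a^2$, $\mathbb E's\le a^2$ and $\mathbb E'v\le1$. Since $A=\mathbb E'|t|$, (9) gives $\mathbb E'|\bar t|\le A+a/2$. Therefore
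$$\mathbb E'W\le1+\frac{N^2}2\Big(\frac52a^2+aA\Big).$$
Combining this with (10) and $N^2a^3=\omega$, we obtain
$$A^2\le\mathbb E'[t^2/W]\;\mathbb E'W\le68a^2+85\omega a+34\omega A.$$
It follows that
$$A\le34\omega+\sqrt{68a^2+85\omega a}\le39\omega+9a.$$
By (7), $\|T'f_0\|_1\le39\omega+11a$. The set $G$ depends on neither $f_0$ nor the second core set, so (1) completes the proof. ∎

### A.5 The Minimax Risk (Theorem 1)

**Upper bound.** Given $\mathbb P_k$, the learner returns a representation with at most $d$ features that minimizes $\sup R'(V)$, where the supremum is over all core sets with law $\mathbb P_k$. A minimizer exists, because the admissible projections $\Pi_V$ form a compact set and every $\sqrt{R'(V)}$ is 1-Lipschitz in $\Pi_V$.

Suppose that the true core set has $\mathrm{OPT}_d\le\varepsilon$ with $\varepsilon>0$. By Theorem 3, this minimum is at most $(39\sqrt\varepsilon+11a)^2$. Since $N\ge k/3$, we have $a^2\le(81\varepsilon/k^4)^{1/3}$, which gives the bound. The learner does not depend on $\varepsilon$, so the case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

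**The term $\varepsilon$.** Let $\mathcal X=\{1,\dots,n\}$, with $n$ as in Appendix A.2. With probability $1-\sqrt\varepsilon$, the state is blank and emits a uniform input. Otherwise it is a uniform element of $\mathcal X$ and emits itself. Then
$$T^*g(x)=(1-\sqrt\varepsilon)\,g(\text{blank})+\sqrt\varepsilon\,g(x),$$
so constant heads already give $\mathrm{OPT}_d\le\varepsilon$. For every nonconstant Walsh function $\chi$, the function $\sqrt\varepsilon\,\chi$ is the regression function of a task. Bessel's inequality gives $R(V)\ge\varepsilon/2$ for every $V$ with $D$ features.

**The cube-root term.** If $\varepsilon>k^{-2}$, then $(\varepsilon/k^4)^{1/3}<\varepsilon$ and the preceding bound suffices. If $0<\varepsilon\le k^{-2}$, apply Theorem 2 with $\tau=10^{-5}(\varepsilon/k^4)^{1/3}$. Part 1 gives $\mathrm{OPT}_d\le\mathrm{OPT}_1\le\varepsilon$ for every member. Part 2 gives $\mathfrak M_k\ge2\tau/5$. The larger of the two lower bounds is at least their average, which proves the claim. ∎

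### A.6 Learning from Pairs (Theorem 4)

**A good set.** Put $\alpha=\varepsilon^{1/3}$. Let $V$ be an optimal $d$-dimensional representation, and take $w$ from Proposition 1. Let $G=\{x:T^*w(x)\le1/\alpha\}$. By Markov's inequality, $\mathbb P(G^c)\le\alpha$.

If $f\perp V$ is supported on $G$, then Jensen's inequality gives $\mathbb E[w(Tf)^2]\le\mathbb E[f^2\,T^*w]\le\|f\|_2^2/\alpha$. Hence
$$\|Tf\|_2^2\le\big(\mathbb E[(Tf)^2/w]\big)^{1/2}\big(\mathbb E[w(Tf)^2]\big)^{1/2}\le\sqrt2\,\alpha\,\|f\|_2^2.$$
Thus $T\mathbf 1_G$ has at most $d+1$ squared singular values above $\sqrt2\,\alpha$. The same holds for its adjoint $\mathbf 1_GT^*$.

**One update.** Suppose that $u_1,\dots,u_r$ have eigenvalues $\lambda_i>\theta$. The functions $\psi_i=T(\sqrt m\,u_i)/\sqrt{\lambda_i}$ are orthonormal, and $u_i=\sqrt m\,T^*\psi_i/\sqrt{\lambda_i}$. Every $u$ in the span of the $u_i$ is therefore $\sqrt m\,T^*\psi$, where $\psi$ depends linearly on $u$ and $\|\psi\|_2^2\le\|u\|_2^2/\theta$.

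On a subspace of that span with codimension at most $d+1$, we get
$$\mathbb E[\mathbf 1_Gu^2]\le\|\mathbf 1_GT^*\psi\|_2^2\le\frac{\sqrt2\,\alpha}\theta\|u\|_2^2\le\frac14\|u\|_2^2.$$
On the whole span, this quadratic form is at most $\|u\|_2^2$. Taking its trace gives
$$\mathbb E[\mathbf 1_G\,m\ell]=\sum_{i\le r}\mathbb E[\mathbf 1_Gu_i^2]\le d+1+\frac r4=\frac r2=\frac12\,\mathbb E[m\ell].$$
Each update therefore removes at least as much probability mass from $G^c$ as from $G$. At all times, $\mathbb E(1-m)\le2\,\mathbb P(G^c)\le2\alpha$. Each update also sets at least one positive weight to zero, so there are at most $|\mathcal X|$ updates.

**The output.** At termination, at most $r-1=4d+3$ eigenvalues exceed $\theta$. Let $h=T^*g$ with $|g|\le1$. Since $|h|\le1$, we have $\|h-mh\|_2^2\le2\alpha$.

Next, $K_m=(\sqrt m\,T^*)(\sqrt m\,T^*)^*$ and $\|g\|_2\le1$. Hence $\sqrt m\,h$ is within distance $\sqrt\theta$ of the span of the retained $u_i$. Multiplication by $\sqrt m$ is a contraction, so $mh$ is within distance $\sqrt\theta$ of the span of the returned features. Therefore
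$$R\le\big(\sqrt{2\alpha}+\sqrt{6\alpha}\big)^2\le15\,\varepsilon^{1/3}.\qquad∎$$
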